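# ON THE MINIMAX RISK FOR DENSITIES THAT NEED NOT BE BOUNDED

Claude

*Autonomous unpublished manuscript*

*Abstract.* We find the exact order of the minimax $L_p$ risk for densities on $R^k$ from a known anisotropic Sobolev class with integrability exponents in $(1,\infty)$, for every finite $p$ at which the risk tends to zero. Neither boundedness nor a tail condition is assumed. Nikolskii classes are covered except at two values of $p$. Below the smoothness that forces boundedness, the classical rate fails earlier than it does for bounded densities. Past that point, for classes defined by smoothness alone and convex power losses, the normalized risk converges to the value of a Poisson problem. For homogeneous ellipsoids of exactly critical smoothness and $4<p<\infty$, the risk in the $p$th power of the norm is asymptotic to $C(\ln n)^{3/2}/n$. Here $C$ is expressed through the sharp constants of inequalities of Moser and Kolmogorov type.

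*Key words and phrases.* Unbounded densities, anisotropic smoothness, exact minimax constant, approximation in measure, Moser's inequality.

## 1. Introduction

The variance of a density estimator grows with the height of the density. When smoothness does not bound this height, a least favourable density can spend part of its smoothness on raising the noise level. Our purpose is to determine what this does to the minimax risk.

Let $X_1,\dots,X_n$ be independent observations with density $f\in\Sigma$ on $R^k$. For $1\le p<\infty$ and $r>0$ put

$$\Delta_n(p,r)=\inf_{f_n}\sup_{f\in\Sigma}E_f\|f_n-f\|_p^r, \tag{1.1}$$

where $f_n$ runs over all estimators. Hasminskii and Ibragimov (1990), cited below as HI, give the order of (1.1) when smoothness and loss are measured in the same $L_p$. Their Problem 3 asks for the order when the exponents differ, as in the regression results of Nemirovskii (1985). Their Problem 5 asks for precise asymptotics when $p\ne2$, in particular for classes $\int\phi|\hat f|^2\le1$. We solve the first problem for finite exponents, and the second for a range of classes with unbounded densities.

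Fix $\beta_i>0$ and $1<s_i<\infty$, $i=1,\dots,k$. We use either of the seminorms

$$[f]_i=\|D_i^{\beta_i}f\|_{s_i},\qquad [f]_i=\sup_{\tau>0}\tau^{-\beta_i}\|(T_{i,\tau}-I)^bf\|_{s_i}.$$

Here $D_i^{\beta_i}$ is the Fourier multiplier $|t_i|^{\beta_i}$, $T_{i,\tau}$ is the shift by $\tau$ in $x_i$, and $b>\max\beta_i$ is an integer. For integer $\beta_i$ the first seminorm is equivalent to the norm of the ordinary derivative. The densities satisfying

$$[f]_i\le L,\quad i=1,\dots,k,\qquad \|f\|_u\le M$$

form the Sobolev class $W$ in the first case and the Nikolskii class $H$ in the second. We assume $L>0$, $M\ge1$ and $1\le u<\infty$. The choice $u=1$ leaves only the smoothness conditions. HI treat $H$ with $s_i=u=p$.

Define $\beta$, $s$ and $\rho$ by

$$\frac1\beta=\sum_i\frac1{\beta_i},\qquad \frac1s=\sum_i\frac{\beta}{\beta_is_i},\qquad \rho=\beta-\frac1s .$$

The classes are uniformly bounded only when $\rho>0$. If $\rho<0$, put $p^*=-1/\rho$ and $U=\max(u,p^*)$. If $\rho\ge0$, put $U=\infty$. Let

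$$p_-=\frac{2\beta+1}{\beta+1/s},\qquad p_+=\frac{2\beta+1}{\beta/U+1/s}.$$

Then $1<p_-<p_+<U$, the last inequality because $U>s(\beta+1)$. Finally, let $\theta=0$ if $\rho>0$. If $\rho=0$, let $\theta=1-1/s$ for $W$ and $\theta=1$ for $H$.

**Table 1**

| Range | $\psi_n(p)$ |
|---|---|
| $1\le p\le p_-$ | $n^{-\beta(1-1/p)/(1+\rho)}$ |
| $p_-\le p<p_+$ | $n^{-\beta/(2\beta+1)}$ |
| $p_+\le p<U$, $\rho<0$ | $n^{-\beta(1/p-1/U)/(1/s-(\beta+1)/U)}$ |
| $p_+\le p<\infty$, $\rho\ge0$ | $\big((\ln n)^{1+\theta}/n\big)^{(\rho+1/p)/(2\rho+1)}$ |

Sections 2 and 3 prove that $\Delta_n(p,r)\asymp\psi_n(p)^r$, throughout the table for $W$ and at $p\ne p_\pm$ for $H$. For $p\ge U$ the risk does not tend to zero. One estimator serves all $p$; it uses the parameters of the class. Section 4 proves that the normalized risk has a limit when $\rho<0$, $u<p^*$, $p_+<p<p^*$ and $r\ge1$. Section 5 computes the limit for ellipsoids with $\rho=0$ and $4<p<\infty$.

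Most earlier work on different exponents concerns bounded densities; see Donoho, Johnstone, Kerkyacharian and Picard (1996) and Juditsky and Lambert-Lacroix (2004). Goldenshluger and Lepski (2014) found the rates for bounded anisotropic Nikolskii classes, adaptively and up to logarithmic factors. Their bounds are exact when $\rho>0$ and $p>p_+$. So for $\rho>0$ we add only the removal of logarithmic gaps.

Lepski and Willer (2017) give lower bounds without boundedness. As far as we know, the nearly matching upper bounds [Lepski and Willer (2019)] require the observations to have a bounded density. In one dimension, Birgé (2014) showed that unboundedness can slow the $L_2$ rate, and Sart (2021) treated Besov classes of low smoothness in $L_1$. We do not claim the power exponents as new for $k=1$.

As an example, take the class $\int|\nabla f|^2\le L^2$. In $R^3$ the rate $n^{-1/5}$ ends at $p=3$, whereas for bounded densities it lasts until $p=10/3$. The $L_4$ rate is $n^{-1/10}$, against $n^{-1/6}$ up to logarithms for bounded densities. In $R^2$ we get $\Delta_n(p,p)\asymp(\ln n)^{3/2}/n$ for every finite $p\ge4$.

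Throughout, $n$ is large, $\ell=\ln n$, and $|E|$ is Lebesgue measure. Positive constants $c,C$ do not depend on $n$ or $f$.

## 2. Upper bounds

As in HI, we approximate by entire functions of exponential type. The approximation is now in measure: for each size $y$ of the error we choose the type that makes errors larger than $y$ rare. Slicing the risk by the size of the error, and comparing estimators pointwise, are ideas used by Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2014). Our version requires no estimate of the local variance.

**THEOREM 1.** *Let $\Sigma$ be $W$ or $H$, and let $r>0$. There is an estimator $f_n^*$, not depending on $p$, such that for $1\le p<U$*

$$\sup_{f\in\Sigma}E_f\|f_n^*-f\|_p^r\le C\psi_n(p)^r,$$

*except that for $\Sigma=H$ and $p=p_\pm$ the right side is multiplied by $\ell^{r/p}$.*

We need four lemmas. Sums over $y$ run over the levels $y=2^j$, $j\in Z$. Put $d=\max(r,1)$.

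**LEMMA 1.** *Let $g_y$ be estimators, equal to $0$ for all small $y$ and to one estimator $g_\infty$ for all large $y$. Let $[\,\cdot\,]_{-a}^{a}$ denote truncation to $[-a,a]$, and put*

$$f_n^*=g_\infty+\sum_y[g_y-g_{2y}]_{-3y}^{3y},\qquad \mu(y)=\int P_f\{|g_y(x)-f(x)|>y\}^{1/d}\,dx .$$

*Then $(E_f\|f_n^*-f\|_p^r)^{p/r}\le8^p\sum_yy^p\mu(y)$.*

PROOF. Suppose that $|g_{y'}(x)-f(x)|\le y'$ for all levels $y'\ge y$. Then the terms with $y'\ge y$ are not truncated, and with $g_\infty(x)$ they add up to $g_y(x)$. The other terms total at most $3y$, so $|f_n^*(x)-f(x)|\le4y$. Hence

$$|f_n^*-f|^p\le8^p\sum_yy^p\,1\{|g_y-f|>y\}.$$

Integrate in $x$, apply Minkowski's inequality in $L_d(P_f)$, and use $r\le pd$. □

Fix an even Schwartz function $V$ on the line whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Write $V_\tau=\tau^{-1}V(\cdot/\tau)$. For $h=(h_1,\dots,h_k)$ put $v=\prod h_i$, $V_h(x)=\prod V_{h_i}(x_i)$ and

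$$\tilde f_h(x)=\frac1n\sum_jV_h(x-X_j),\qquad \xi_h=\tilde f_h-V_h*f,\qquad a_h=|V_h|*f .$$

**LEMMA 2.** *The probability $\pi(x)=P_f\{|\xi_h(x)|>y/2\}$ satisfies*

$$\pi\le2\exp\{-cnvy^2/(a_h+y)\}. \tag{2.1}$$

*If $R\ge1$ and $nvy\ge R/c$, then also*

$$\pi\le C_R\min\{1,a_h/(nvy^2)\}^R. \tag{2.2}$$

PROOF. Let $S$ be a sum of independent centred variables bounded by $B$, with variance at most $\sigma^2$. Bennett's inequality implies

$$P\{|S|>z\}\le2(1+Bz/\sigma^2)^{-z/(2B)}. \tag{2.3}$$

Since $|V_h|\le C/v$ and $V_h^2*f\le Ca_h/v$, we get $\pi\le2(1+y/a_h)^{-cnvy}$. Now (2.1) follows from $\ln(1+z)\ge z/(1+z)$. For (2.2), use $(1+z)^q\ge1+qz$ with $q=cnvy/R\ge1$. □

We shall use three standard facts.

First, let $g^{**}(v)=\sup_{|E|=v}v^{-1}\int_E|g|$. If $|K|\le C/v$ and $\|K\|_1\le C$, then $|\int Kg|\le C'g^{**}(v)$. The inequalities of Hölder and Hardy give

$$\sum_{j=0}^J2^{-j/w}g^{**}(2^{-j})\le CJ^{1-1/w}\|g\|_w,\qquad 1<w<\infty,\ J\ge1. \tag{2.4}$$

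Second, let $\mathcal M=M_1\cdots M_k$, where $M_i$ is the Hardy–Littlewood maximal operator in $x_i$. It is bounded on $L_w$ for $w>1$ and commutes with dilations of the coordinates. If $g\in L_1$ has spectrum in $[-2,2]^k$, Peetre's inequality [Triebel (1983), Sections 1.3.1 and 1.4.1] gives

$$|g(x-z)|\le C(1+|z|)^{2k}\big(\mathcal M|g|^{1/2}(x)\big)^2. \tag{2.5}$$

Third, write $*_i$ for convolution in $x_i$. For $1/2\le\sigma<1$ there is a Schwartz function $K$ such that

$$(V_{\sigma\tau}-V_\tau)*_if=K_\tau*_if_{i,\tau},\qquad \|f_{i,\tau}\|_{s_i}\le L\tau^{\beta_i}. \tag{2.6}$$

Here $f_{i,\tau}=\tau^{\beta_i}D_i^{\beta_i}f$ for $W$ and $f_{i,\tau}=(T_{i,\tau}-I)^bf$ for $H$. Indeed, $\hat V(\sigma t)-\hat V(t)$ is supported in $1\le|t|\le4$, where it can be divided by $|t|^{\beta_i}$ or by $(e^{it}-1)^b$.

Given a level $y$ and a number $m>0$, define the bandwidth $h(y,m)$ by

$$h_i^{\beta_i}=y\,m^{1/s_i},\qquad\text{so that}\qquad v=y^{1/\beta}m^{1/(\beta s)}. \tag{2.7}$$

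Put $f^\sharp=(\mathcal M\sqrt f)^2$. Unlike $\mathcal Mf$, this function satisfies $\|f^\sharp\|_w\le C\|f\|_w$ for $w=1$ as well as for $w>1$.

**LEMMA 3.** *For $h=h(y,m)$,*

$$|\{|f-V_h*f|>y/2\}|\le Cm. \tag{2.8}$$

*If $f\in W$, there is a function $\Gamma\ge0$, independent of $y$ and $m$, with $\int\Gamma\le C$ and*

$$|f-V_h*f|\le Cy\sum_i(m\Gamma)^{1/s_i},\qquad a_h\le Cf^\sharp+Cy\sum_i(m\Gamma)^{1/s_i}. \tag{2.9}$$

PROOF. Write $e=f-V_h*f=\sum_ie_i$, where $e_i$ is $f-V_{h_i}*_if$ smoothed in the first $i-1$ variables. Summing (2.6) over $\tau=2^{-j}h_i$, $j\ge0$, gives $\|e_i\|_{s_i}\le Ch_i^{\beta_i}$. Chebyshev's inequality yields (2.8).

For $W$ the same sum gives $|e_i|\le Ch_i^{\beta_i}\mathcal MD_i^{\beta_i}f$. Put $\Gamma=\sum_i(\mathcal M\mathcal MD_i^{\beta_i}f)^{s_i}$. Then both $|e|$ and $\mathcal Me$ are at most $Cy\sum_i(m\Gamma)^{1/s_i}$. By the rescaled form of (2.5) and Jensen's inequality,

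$$a_h\le|V_h|*|V_h*f|+|V_h|*|e|\le C(\mathcal M|V_h*f|^{1/2})^2+C\mathcal Me\le Cf^\sharp+C\mathcal Me. \qquad\square$$

The next lemma says how high a density can be. These are embedding theorems of classical type [Nikolskii (1975)]. The proof of (i) uses a device familiar from Hedberg (1972) and Ledoux (2003). For $\rho\ge0$ put $\alpha_i=(\rho+1/s_i)/\beta_i$, so that $\alpha_i>0$ and $\sum\alpha_i=1$.

**LEMMA 4.** (i) *Let $\rho<0$. Then $|\{f>y\}|\le Cy^{-p^*}$, and $\|f\|_{p^*}\le C$ in the Sobolev case. This holds for every integrable $f\ge0$ with all $[f]_i\le L$.*

(ii) *Let $\rho\ge0$, $f\in\Sigma$ and $\max s_i\le w<\infty$. If $h_i=v^{\alpha_i}$, then $\|f-V_h*f\|_w\le Cv^{\rho+1/w}$. Moreover, for each $T\ge1$,*

$$f=f_1+f_2,\qquad \|f_1\|_\infty\le CT^\theta,\qquad \|f_2\|_w^w\le Ce^{-T}. \tag{2.10}$$

PROOF. (i) By mollification we may assume that $B=\sup_{y>0}y^{p^*}|\{f>y\}|$ is finite. Then $\|V_h*f\|_\infty\le C(B/v)^{1/p^*}$. Given $y$, choose $m$ in (2.7) to make this bound equal to $y/2$. This means $m=C'B^{\beta s}y^{-p^*}$. Now $\{f>y\}$ lies in the set in (2.8), so $B\le CB^{\beta s}$. Since $\beta s<1$, we get $B\le C$. In the Sobolev case, (2.9) gives $\{f>y\}\subset\{\Gamma>cy^{p^*}\}$, and hence $\|f\|_{p^*}\le C$.

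(ii) Let $S_v$ be convolution with $V_h$, where $h_i=c_iv^{\alpha_i}$ and $\prod c_i=1$. Change one bandwidth at a time and use (2.6). This writes $S_{v/2}f-S_vf$ as a sum over $i$ of convolutions of $f_{i,h_i}$ with kernels that are bounded by $C/v$ and have $L_1$ norm at most $C$. By Young's inequality,

$$\|S_{v/2}f-S_vf\|_w\le C\max_ic_i^{\beta_i}\,v^{\rho+1/w}, \tag{2.11}$$

also for $w=\infty$. With $c_i=1$, summation gives the first assertion.

Take $J=\lceil3T\rceil$ and $f_1=S_{2^{-J}}f$. Note that $\|S_1f\|_\infty\le C$. If $\rho>0$ or $\Sigma=H$, then (2.11) with $c_i=1$ gives (2.10). If $\rho=0$ and $\Sigma=W$, choose instead

$$c_i^{\beta_i}=J^{1/s_i-1/s}; \tag{2.12}$$

the product of the $c_i$ is again $1$. By (2.4),

$$\|f_1\|_\infty\le C+C\sum_ic_i^{\beta_i}\sum_{j<J}2^{-j/s_i}(D_i^{\beta_i}f)^{**}(2^{-j})\le CJ^{1-1/s}.$$

By (2.11), $\|f_2\|_w\le CJ2^{-J/w}\le Ce^{-T/w}$. □

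PROOF OF THEOREM 1. Put $\delta=n^{-\beta/(2\beta+1)}$. Under (2.7),

$$nvy^2=(y/\delta)^{2+1/\beta}m^{1/(\beta s)}. \tag{2.13}$$

We choose numbers $m(y)$ and estimators $g_y$ such that

$$\sup_y\frac{\mu(y)}{m(y)}\le C\ \text{ for }H,\qquad \sum_y\frac{\mu(y)}{m(y)}\le C\ \text{ for }W. \tag{2.14}$$

Fix $R\ge2d\max s_i$, with $R\ge2dU$ if $U<\infty$. Let $A\ge\max(1,R/c)$ be a large constant, with $c$ from Lemma 2.

*Step 1: the levels $y\le\delta$, and all levels when $\rho<0$.* Put $y_-=\delta^{p_-/(p_--1)}$ and

$$m(y)=y^{-1}\quad(y<y_-),\qquad m(y)=(\delta/y)^{p_-}\quad(y_-\le y\le\delta).$$

If $\rho<0$, put also $y_+=\delta^{-p_+/(U-p_+)}$ and

$$m(y)=(\delta/y)^{p_+}\quad(\delta<y\le y_+),\qquad m(y)=y^{-U}\quad(y>y_+).$$

Let $w=1$ for $y\le\delta$ and $w=U$ for $y>\delta$. On the two inner ranges, (2.13) reads $nvy^2=m^{-1/w}$. There we take $g_y=\tilde f_{h(y,m(y))}$ whenever $nvy\ge A$. At all remaining levels of this step we take $g_y=0$.

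If $g_y=0$, then $m(y)\ge(Ay)^{-w}$. So $\mu(y)/m(y)\le Cy^w|\{f>y\}|$. These levels satisfy (2.14), by $\|f\|_1=1$, $\|f\|_u\le M$ and Lemma 4(i).

At the other levels, (2.2) gives

$$\pi^{1/d}\le C\min(1,a_hm^{1/w})^{R/d}.$$

We have $|\{a_h>z\}|\le Cz^{-w}$, since convolution with $|V_h|$ is bounded on $L_1$ and on weak $L_U$. Therefore $\int\pi^{1/d}\le Cm$. With (2.8) this proves $\mu(y)\le Cm(y)$.

For $W$, put $\Gamma_w=\Gamma+(f^\sharp)^w$, so that $\int\Gamma_w\le C$. Since $ym^{1/w}=1/(nvy)\le1$, the two bounds in (2.9) give

$$\mu(y)\le C\int\min(1,m(y)\Gamma_w)^2\,dx.$$

Each interval $[z,2z]$ contains a bounded number of the values $m(y)$. Hence

$$\sum_ym(y)^{-1}\min(1,m(y)z)^2\le Cz,\qquad z\ge0. \tag{2.15}$$

Taking $z=\Gamma_w(x)$ and integrating proves the second part of (2.14).

*Step 2: the levels $y>\delta$ when $\rho\ge0$.* Put

$$\varepsilon=\ell^{1+\theta}/n,\qquad v_+=\varepsilon^{1/(2\rho+1)},\qquad y_+=v_+^\rho\le1. \tag{2.16}$$

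For $\delta<y\le y_+$ let $\lambda=1+\ln(y/\delta)$ and

$$m(y)=(\delta/y)^{p_+}(A\lambda^{1+\theta})^{\beta s},\qquad g_y=\tilde f_{h(y,m(y))}.$$

Then $nvy^2=A\lambda^{1+\theta}$ and $nvy\ge A$. Since $\ln(y_+/\delta)\asymp\ell$, we also have $m(y_+)\asymp v_+$. The contribution of the bias to $\mu$ satisfies (2.14), by Lemma 3 and (2.15).

For the noise, apply (2.10) with $T=(p_++1)\lambda$ and $w=\max s_i$. Outside a set of measure $Ce^{-T}$ we have $a_h+y\le C\lambda^\theta$, with $C$ independent of $A$. There (2.1) gives $\pi^{1/(2d)}\le Ce^{-T}$ if $A$ is large, while (2.2) gives $\pi^{1/(2d)}\le Ca_h$. Multiplying these bounds,

$$\int\pi^{1/d}\le Ce^{-T}\le Cm(y)\,\delta/y,$$

which is enough for (2.14).

For $y>y_+$ use the single estimator $g_y=\tilde f_h$ with $h_i=(Av_+)^{\alpha_i}$. Put $m(y)=v_+(y_+/y)^{p+1}$. By Lemma 4(ii), the bias exceeds $y/2$ on a set of measure at most $C_wv_+(y_+/y)^w$, for every large $w$. Since $v\ge1/n$, (2.10) with $T=\ell$ gives $a_h\le C\ell^\theta$ everywhere. So (2.1) yields $\pi\le2\exp(-cA\ell y/y_+)$. Combining this with (2.2) as before, we get $\int\pi^{1/d}\le Cn^{-y/y_+}$ for large $A$. Thus (2.14) holds here too.

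*Step 3: summation.* Up to constants, the largest value of $y^pm(y)$ is taken at $y_-$ if $p\le p_-$, at $\delta$ if $p_-\le p<p_+$, and at $y_+$ if $p\ge p_+$. In each case it is of order $\psi_n(p)^p$. Lemma 1 and (2.14) now prove the theorem for $W$.

If $p\notin\{1,p_-,p_+\}$, the terms $y^pm(y)$ decrease geometrically, up to constants, on both sides of the largest one. This proves the theorem for $H$. For $p=1$ use in addition $\sum_yy|\{f>y\}|\le2$. For $p=p_\pm$ the geometric decrease holds outside $O(\ell)$ levels. □

## 3. Lower bounds

The constructions for $p<p_+$ are the familiar ones of HI and Goldenshluger and Lepski (2014). When $\rho<0$ we add tall spikes, each of which receives a bounded expected number of observations. When $\rho=0$ we hide one bump on a plateau whose height grows with $n$.

**THEOREM 2.** *Let $\Sigma$ be $W$ or $H$, and let $r>0$. For $1\le p<U$ we have $\Delta_n(p,r)\ge c\psi_n(p)^r$. For $U\le p<\infty$ we have $\Delta_n(p,r)\ge c$.*

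PROOF. Take a smooth $\varphi_0$ with values in $[0,1]$, supported in $(-1,1)^k$ and equal to $1$ on $[-1/2,1/2]^k$. Take a smooth $\varphi\ne0$ supported in the smaller cube, with $|\varphi|\le1/2$ and $\int\varphi=0$. Let $z_j$ be distinct points of $2Z^k$, and write $x/h=(x_i/h_i)$. If each $g_j$ is one of $0,\varphi,\varphi_0,\varphi_0+\varphi$, then

$$\Big[\sum_{j=1}^Qg_j(x/h-z_j)\Big]_i\le Ch_i^{-\beta_i}(Qv)^{1/s_i}. \tag{3.1}$$

This follows by scaling from $[g]_i\le C(\|g\|_{s_i}+\|\partial_i^bg\|_{s_i})$.

Each family below consists of nonnegative functions with a common integral less than $1$. We complete them to densities by adding a multiple of a *flat density* $\omega$, that is, a sufficiently wide dilate of a smooth compactly supported density. Its seminorms, and its $L_w$ norms for $w>1$, can be made as small as we wish. Let $\eta>0$ be a small constant.

*The outer ranges.* Let $y=y_-$, or let $\rho<0$ and $y=y_+$. Put $m=m(y)$ and $h=h(y,m)$. Then $nvy=1$. In the first case $m/v=n$. In the second, $v=m^{(1/s-1/U)/\beta}\le m$, because $m\le1$ and $U\ge p^*$. So $Q=\lfloor m/v\rfloor\ge1$. Consider

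$$\eta y\sum_{j=1}^Q(\varphi_0+e_j\varphi)(x/h-z_j),\qquad e\in\{0,1\}^Q.$$

In both cases $ym\le1$ and $y^um\le1$. By (3.1), the completed functions belong to $\Sigma$.

Two of them that differ in one $e_j$ have $\chi^2$ divergence at most $Cyv=C/n$. By Assouad's lemma [Tsybakov (2009), Chapter 2], any estimator of a uniformly distributed $e$ makes at least $cQ$ errors on average. It therefore makes at least $cQ/2$ errors with probability at least $c/2$. Decoding $f_n$ by the nearest member of the family gives

$$\Delta_n(p,r)\ge c\,(ym^{1/p})^r.$$

These are the first and third lines of Table 1. For $p\ge U$ we have $y_+m^{1/p}=y_+^{1-U/p}\ge1$.

*The middle range.* Use $\eta\varphi_0+\eta\delta\sum_je_j\varphi(x/h-z_j)$ with $h=h(\delta,1)$ and $Q\asymp1/v$ bumps inside $[-1/2,1/2]^k$. The divergence between neighbours is at most $C\delta^2v=C/n$. The same argument gives $c\delta^r$.

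*The last line.* We need a function $\Phi\ge0$ with bounded seminorms and bounded $L_1$ and $L_u$ norms, which is at least $c\ell^\theta$ on a suitable box. If $\rho>0$, take $\Phi=\varphi_0$. If $\rho=0$, choose $J$ with $2^J\asymp\sqrt n$ and put

$$\Phi(x)=J^{\theta-1}\sum_{j=1}^J\varphi_0(x/h^{(j)}),\qquad h_i^{(j)}=c_i2^{-j\alpha_i}.$$

Here $c_i=1$ for $H$, and $c_i$ is given by (2.12) for $W$. The $L_1$ and $L_u$ norms are bounded, and $\Phi=J^\theta$ on a box with sides $n^{-\alpha_i/2+o(1)}$. For $H$,

$$\|(T_{i,\tau}-I)^b\Phi\|_{s_i}\le C\sum_j(h_i^{(j)})^{\beta_i}\min\{1,(\tau/h_i^{(j)})^b\}\le C\tau^{\beta_i}.$$

For $W$, let $s_i'$ be conjugate to $s_i$. Since $D_i^{\beta_i}\varphi_0\in L_1\cap L_\infty$, (2.4) gives

$$\Big|\int gD_i^{\beta_i}\Phi\Big|\le CJ^{-1/s}c_i^{-\beta_i}\sum_{j\le J}2^{-j/s_i'}g^{**}(2^{-j})\le C\|g\|_{s_i'}.$$

So the seminorms are bounded in both cases.

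In the notation (2.16), take $h_i=v_+^{\alpha_i}$. The box holds $N\ge n^c$ disjoint cells with sides $2h_i$. Let $f_0$ be the completion of $\eta\Phi$, and put $f_j=f_0+\eta^2y_+\varphi(x/h-z_j)$, one for each cell. By (3.1), $f_j\in\Sigma$. The pairwise $L_p$ distances are at least $cy_+v_+^{1/p}$, and

$$n\int\frac{(f_j-f_0)^2}{f_0}\le C\eta^3ny_+^2v_+\ell^{-\theta}=C\eta^3\ell\le\tfrac14\ln N.$$

By Fano's inequality, used as in Theorem 3.1 of HI, every estimator of $j$ has average error probability at least $3/4-\ln2/\ln N$. Hence $\Delta_n(p,r)\ge c(y_+v_+^{1/p})^r$. □

## 4. Precise asymptotics below the critical smoothness

Let $\rho<0$ and $u<p^*$. The third line of Table 1 is then $n^{-\gamma}$ with

$$\gamma=(\rho+1/p)/(\rho+1),$$

and the lower bound used a single spike. We now show that parts of the density carrying $O(1)$ observations also determine the constant.

Suppose one observes a Poisson process on $R^k$ with intensity $\lambda\ge0$, where $\int\lambda\le N$ and $[\lambda]_i\le1$ for all $i$. Let $\mathcal P_N$ be the minimax risk for the loss $\|\lambda^*-\lambda\|_p^r$. Put $\mathcal P=\sup_N\mathcal P_N$.

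**THEOREM 3.** *Let $\Sigma$ be $W$ or $H$, with $\rho<0$ and $u<p^*$. Let $r\ge1$ and $p_+<p<p^*$; for $W$, the value $p=p_+$ is also allowed. Then $0<\mathcal P<\infty$ and*

$$\lim_{n\to\infty}n^{\gamma r}\Delta_n(p,r)=L^{(1-\gamma)r}\,\mathcal P.$$

PROOF. The loss is convex, so randomization does not lower the risk. For $a>0$ put $B=a^{1/(1+\rho)}$ and $b_i^{\beta_i}=aB^{1/s_i-1}$. Then $\prod b_i=B$. The change of variables

$$\mathcal S_ag(x)=Bg(b_1x_1,\dots,b_kx_k)$$

preserves integrals. It multiplies each $[g]_i$ by $a$ and multiplies $\|g\|_p$ by $a^{1-\gamma}$. Therefore the map $f\mapsto n\mathcal S_{1/(nL)}f$ takes $\Sigma$ into intensities of mass $n$ with seminorms at most $1$. It multiplies $L_p$ distances by $n^\gamma L^{\gamma-1}$.

For the upper bound, draw a Poisson variable $\nu$ with mean $n'=n-n^{2/3}$. If $\nu\le n$, apply a nearly minimax Poisson estimator to the first $\nu$ observations, rescaled with $n'$ in place of $n$. Otherwise return $0$. The norms $\|f\|_p$ are bounded by Lemma 4, and $P\{\nu>n\}$ decreases faster than any power of $n$. So the upper limit is at most $L^{(1-\gamma)r}\mathcal P$.

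For the lower bound, fix $N$ and $\eta\in(0,1)$. Consider intensities with $\int\lambda\le N$ and $[\lambda]_i\le1-\eta$. Their minimax risk is $(1-\eta)^{(1-\gamma)r}\mathcal P_N$. By Lemma 4, their $L_p$ and $L_u$ norms are at most some $C_N$.

Choose a flat density $\omega$ with $n[\omega]_i\le\eta$, $n\|\omega\|_p\le1/n$, and $n\|\omega\|_u\le1$ if $u>1$. The intensity

$$\lambda'=\lambda+\Big(n-\int\lambda\Big)\omega$$

corresponds under the above map to a density $f$ with $[f]_i\le L$. If $u>1$, then $\|f\|_u=O(n^{-(\rho+1/u)/(\rho+1)})\to0$. So $f\in\Sigma$.

Given the Poisson process with intensity $\lambda$, add independent points from $\omega$ until there are $n$ points, and permute them at random. The Poisson approximation to the binomial law shows that the result is within $N^2/n$ in total variation of a sample from $\lambda'/n$. Also $\|\lambda'-\lambda\|_p\le1/n$. Thus each density estimator gives an estimator of $\lambda$.

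Replace this estimator by $0$ whenever its norm exceeds $2C_N$. This does not increase the loss and makes it bounded, so the total variation error is negligible. Hence

$$\liminf n^{\gamma r}\Delta_n(p,r)\ge((1-\eta)L)^{(1-\gamma)r}\mathcal P_N.$$

Let $\eta\to0$ and $N\to\infty$. Theorems 1 and 2 show that the limit is finite and positive. □

## 5. Precise asymptotics at the critical smoothness

Exact constants are known for ellipsoids in $L_2$ [Efroimovich and Pinsker (1982)] and for Hölder classes in $L_\infty$ [Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999)]. In the last paper the constant involves the largest height of a density in the class. For finite $p\ne2$, Guerre and Tsybakov (1998) treated analytic signals. We consider ellipsoids in which the height is unbounded.

Let $\alpha_i>0$, $\sum\alpha_i=1$, and write $a\circ x=(a^{\alpha_1}x_1,\dots,a^{\alpha_k}x_k)$. Let $\phi$ be continuous, even and positive away from the origin, with $\phi(a\circ t)=a\phi(t)$ for $a>0$. Examples are $|t|^k$, and $\sum|t_i|^{2\beta_i}$ with $\sum1/\beta_i=2$. With $\hat g(t)=\int e^{itx}g(x)\,dx$, put

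$$|g|_\phi^2=(2\pi)^{-k}\int\phi|\hat g|^2,\qquad \Sigma_\phi=\{f\text{ a density}:\ |f|_\phi\le L\}.$$

This class lies between two classes $W$ with $\beta_i=1/(2\alpha_i)$, $s_i=2$ and $u=1$. So $\rho=0$, $\theta=1/2$ and $p_+=4$. The norm $|g|_\phi$ is invariant under $g\mapsto g(a\circ\cdot)$. Define

$$\kappa^2=\frac{|\{\phi\le1\}|}{(2\pi)^k},\qquad K_p=\sup_g\frac{\|g\|_p^p}{\|g\|_2^2\,|g|_\phi^{p-2}},$$

where $g$ runs over nonzero real functions with finite denominator.

For $\phi=|t|^k$, the number $\kappa^{-2}$ is the sharp exponent of Moser (1971) and Adams (1988); it equals $4\pi$ when $k=2$. The number $K_p$ is the best constant in an inequality of Kolmogorov–Gagliardo–Nirenberg type. It is finite by the Hausdorff–Young inequality and scaling. For $k=2$ and $\phi=|t|^2$, Weinstein (1983) expressed it through the ground state of $\Delta Q-Q+Q^{p-1}=0$.

**THEOREM 4.** *Let $\Sigma=\Sigma_\phi$, $4<p<\infty$ and $r>0$. Then*

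$$\Delta_n(p,r)\sim\Big(\mathcal C_pL^{p-1}\frac{(\ln n)^{3/2}}n\Big)^{r/p},\qquad \mathcal C_p=\frac{4\kappa K_p}{3\sqrt3}\,\frac{(p-2)^{(p-2)/2}}{(p-1)^{(p-1)/2}}.$$

PROOF. Put $\varepsilon=\ell^{3/2}/n$ and $\kappa_1=4\kappa/(3\sqrt3)$. We use the identities

$$(2\pi)^{-k}\int_{a<\phi\le a'}\frac{dt}{\phi(t)}=\kappa^2\ln\frac{a'}a,\qquad \max_{L_0^2+L_1^2\le L^2}\kappa_1K_pL_0L_1^{p-2}=\mathcal C_pL^{p-1}. \tag{5.1}$$

Steps 1–4 prove the upper bound and Step 5 the lower bound. An event is called *typical* if its probability tends to $1$ uniformly in $f$.

*Step 1: reduction to a band of frequencies.* Put $F(x)=f(\varepsilon\circ x)$. Then $|F|_\phi\le L$ and $\int F=1/\varepsilon\le n$, and $p$th powers of $L_p$ norms are divided by $\varepsilon$. Let $\mathcal N$ be the measure with mass $\ell^{-3/2}$ at each point $\varepsilon^{-1}\circ X_j$. Its mean is $F\,dx$.

Take a smooth even $\zeta$ with values in $[0,1]$, equal to $1$ on $\{\phi\le1\}$ and to $0$ on $\{\phi\ge2\}$. For $R\ge2$ define kernels $\Pi_0$ and $\Pi$ by

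$$\hat\Pi_0(t)=\zeta(R\circ t),\qquad \hat\Pi(t)=\zeta(R^{-1}\circ t)-\zeta(R\circ t).$$

Write $F=\Pi_0*F+G+F'$ with $G=\Pi*F$. Since $\|F'\|_2^2\le L^2/R$, we have $\|F'\|_p^p\le K_pL^p/R$.

Theorem 1 at $p=4$ gives an estimator $\tilde F$ with $E\|\tilde F-F\|_4^d\le C$. By Young's inequality,

$$\big(E\|\Pi_0*(\tilde F-F)\|_p^d\big)^{1/d}\le CR^{1/p-1/4},$$

with $C$ independent of $R$. Both bounds vanish as $R\to\infty$. It is therefore enough to estimate $G$ for fixed $R$. From here on, constants may depend on $R$ and on other fixed parameters.

Put $L_0^2=(2\pi)^{-k}\int_{\phi\le1/R}\phi|\hat F|^2$ and $L_1=|G|_\phi$. Then

$$L_0^2+L_1^2\le L^2,\qquad \|G\|_2^2\le RL^2. \tag{5.2}$$

*Step 2: the largest fluctuation.* For $z\in Z^k$ let $I_z=z+[0,1)^k$ and $a_z=\int_{I_z}F$. Let $a_{(1)}\ge\dots\ge a_{(n)}$ be the $n$ largest of these numbers, and put

$$\tau^2=2\ell^{-3/2}\max_{j\le n}a_{(j)}\ln j. \tag{5.3}$$

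Split $F$ in frequency at $\phi=1/(Rj)$. The upper part has squared $L_2$ norm at most $RjL^2$. So its integral exceeds $2L\sqrt R$ on fewer than $j$ cells. For the lower part, use $|\hat F|\le n$ on $\{\phi\le1/n\}$ and the Cauchy–Schwarz inequality with (5.1) elsewhere. This bounds it by $\kappa^2+\kappa L_0\sqrt{\ln(n/j)}$. Since $\max_{0\le x\le1}\sqrt x(1-x)=2/(3\sqrt3)$, we obtain

$$a_{(j)}\le\kappa L_0\sqrt{\ln(n/j)}+C,\qquad \tau^2\le\kappa_1L_0+O(\ell^{-1/2}). \tag{5.4}$$

Fix $\eta>0$ and a function $\psi$ with $\|\psi\|_2\le1$ and $|\psi(x)|\le C(1+|x|)^{-k-1}$. We claim that typically

$$\sup_{z\in Z^k}\Big|\int\psi(x-z)\,(\mathcal N(dx)-F(x)\,dx)\Big|\le\tau+\eta. \tag{5.5}$$

The $z$th integral is a sum of independent centred terms bounded by $C\ell^{-3/2}$. Its variance is at most $\ell^{-3/2}\sigma_z$, where $\sigma_z=\int\psi^2(x-z)F(x)\,dx$. The function $g=\psi^2-\|\psi\|_2^2\,1_{I_0}$ is in $L_2$ and satisfies $|\hat g(t)|\le C|t|$. Hence $\int|\hat g|^2/\phi<\infty$, and Parseval's identity gives $\sigma_z\le a_z+C$.

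For the cell of rank $j\le n$, Bernstein's inequality bounds the probability of exceeding $\tau+\eta$ by

$$2\exp\Big\{-\frac{a_{(j)}\ln j+\eta^2\ell^{3/2}/2}{a_{(j)}+C}\Big\}\le2j^{-1}e^{-c\ell},$$

because $a_{(j)}\le C\sqrt\ell$. The sum over $j\le n$ tends to zero. All other cells have $a_z\le1$, so $\sigma_z\le C$. For them (2.3) gives the bound $C\sigma_z\exp(-c\ell^{3/2})$, and $\sum_z\sigma_z\le Cn$. This proves (5.5).

Define $\hat\tau$ by (5.3) with $\mathcal N(I_z)$ in place of $a_z$. By (5.5) with $\psi=1_{I_0}$, typically $\sup_z|\mathcal N(I_z)-a_z|\le C$. Then $|\hat\tau^2-\tau^2|\le C\ell^{-1/2}$, and so $|\hat\tau-\tau|\le\eta$.

*Step 3: the estimator.* We threshold in blocks, in the manner of Hall, Kerkyacharian and Picard (1998), at the level $\hat\tau$. Put $Y=\Pi*\mathcal N=G+\xi$. For a large fixed $D$, let $\|\cdot\|_{(z)}$ be the $L_2$ norm on $z+[-D,D]^k$. Set $G^*=Y$ on $I_z$ if $\|Y\|_{(z)}>\hat\tau+4\eta$, and $G^*=0$ on $I_z$ otherwise.

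Apply (5.5) to finitely many normalized shifts of $\Pi$. This shows that $\xi$ is typically bounded by a constant on any fixed lattice $q^{-1}Z^k$, $q$ an integer. Since $\xi$ has bounded spectrum, $\|\nabla\xi\|_\infty\le C\|\xi\|_\infty$. Taking $q$ large, we find that typically $\|\xi\|_\infty+\|\nabla\xi\|_\infty\le C$.

The functions $\xi(z+\cdot)$ then lie in a fixed compact subset of $L_2([-D,D]^k)$. On that subset the norm is within $\eta$ of the largest inner product with finitely many unit vectors $g_j$. Apply (5.5) to each $\psi=\Pi*g_j$, noting that $0\le\hat\Pi\le1$. It follows that typically

$$\sup_z\|\xi\|_{(z)}\le\tau+2\eta.$$

The nonrandom set $Z_*=\{z:\|G\|_{(z)}>\eta\}$ has bounded cardinality, by (5.2). By (5.4), $E\xi(x)^2\le C/\ell$ for all $x$. So typically $\sum_{z\in Z_*}\|\xi\|_{(z)}^2\le\ell^{-1/2}$.

On these typical events, every retained cell has $z\in Z_*$, and every discarded cell has $\|G\|_{(z)}\le\tau+6\eta$. If $E_0$ is the union of the discarded cells, then

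$$\|G^*-G\|_p^p\le\int_{E_0}|G|^p+o(1). \tag{5.6}$$

*Step 4: localization of the interpolation inequality.* Take a smooth $\chi_1\ne0$ with values in $[0,1]$, supported in $[-1/4,1/4]^k$, such that $\|\chi_1\|_2^2\le(1+\eta)\|\chi_1\|_p^p$. Put $\chi=\chi_1(\cdot/D)$ and $G_x=\chi(\cdot-x)G$. If $D\ge2$ and the support of $\chi(\cdot-x)$ meets $E_0$, then $\|G_x\|_2\le\tau+6\eta$. Therefore

$$\|\chi\|_p^p\int_{E_0}|G|^p=\int dx\int_{E_0}|G_x|^p\le K_p(\tau+6\eta)^2\int|G_x|_\phi^{p-2}\,dx. \tag{5.7}$$

Let $\mathcal A$ be the multiplier $\sqrt\phi$, and put $B_x=\mathcal AG_x-\chi(\cdot-x)\mathcal AG$. The function

$$\Omega(t')=\sup_{\phi(t)\le2R}\big|\sqrt{\phi(t+t')}-\sqrt{\phi(t)}\big|$$

tends to zero at the origin and has polynomial growth. Write $\hat B_x$ as a convolution. Minkowski's inequality, and Plancherel's theorem in $x$, give respectively

$$\sup_x\|B_x\|_2\le C\|G\|_2\int\Omega|\hat\chi|,\qquad \int\|B_x\|_2^2\,dx\le C\|G\|_2^2\int\Omega^2|\hat\chi|^2.$$

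As $D\to\infty$, these are $o(1)$ and $o(\|\chi\|_2^2)$, uniformly in $f$. So we can fix $D$ such that

$$\sup_x|G_x|_\phi\le L_1+\eta,\qquad \int|G_x|_\phi^2\,dx\le(L_1+\eta)^2\|\chi\|_2^2.$$

Since $p>4$, (5.6) and (5.7) show that typically

$$\|G^*-G\|_p^p\le(1+\eta)K_p(\tau+6\eta)^2(L_1+\eta)^{p-2}+o(1).$$

By (5.1), (5.2) and (5.4), this is at most $\mathcal C_pL^{p-1}+O(\eta)+o(1)$.

We know that $\|G\|_p^p\le K_pRL^p$. Replace $G^*$ by $0$ whenever its norm exceeds $2(K_pRL^p)^{1/p}$. This does not increase the error and makes it bounded, so the bound in probability extends to all moments. Take the estimator $\Pi_0*\tilde F+G^*$, and let $\eta\to0$ and then $R\to\infty$. This proves the upper bound.

*Step 5: the lower bound.* We may assume that $\phi$ is smooth away from the origin. Indeed, there is such an admissible weight between $\phi$ and $(1+\eta)\phi$. It defines a smaller class and changes $\mathcal C_p$ by a factor $1+O(\eta)$.

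Fix $L_0,L_1>0$ with $L_0^2+L_1^2<L^2$, and take $T=2^J\asymp n^{1/3}$. Let $\zeta_0$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define a Schwartz function $\chi_0$ and a function $\Phi$ by

$$\hat\chi_0=\frac{\zeta_0(\phi)-\zeta_0(2\phi)}\phi,\qquad \Phi(x)=\sum_{j=1}^J\chi_0(2^j\circ x).$$

Then $\hat\Phi=(\zeta_0(\phi/T)-\zeta_0(\phi))/\phi$. By (5.1), both $\Phi(0)$ and $|\Phi|_\phi^2$ equal $\kappa^2\ln T+O(1)$. On the box $B=\{|x_i|\le T^{-\alpha_i}\}$ we have $\Phi\ge\Phi(0)-C$. Since $\chi_0$ is positive near the origin and decreases rapidly, $\Phi(x)\ge-C_0(1+|x|^2)^{-k}$ everywhere.

The nonnegative function

$$\frac{L_0}{\kappa\sqrt{\ln T}}\big(\Phi(x)+C_0(1+|x|^2)^{-k}\big)$$

has integral $o(1)$. Complete it to a density $f_0$ with a flat density of norm $|\omega|_\phi=o(1)$. Then

$$|f_0|_\phi\to L_0,\qquad f_0\ge(1-o(1))\,\kappa L_0\sqrt{\ell/3}\quad\text{on }B.$$

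Smooth compactly supported functions with zero integral are dense for the norm $\|g\|_2+|g|_\phi$. After multiplication and dilation, we can choose such a function $g$ with

$$|g|_\phi=L_1,\qquad \|g\|_2^2=(1-\eta)\kappa_1L_0,\qquad \|g\|_p^p\ge(1-\eta)K_p\|g\|_2^2L_1^{p-2}.$$

Place $N\asymp1/(T\varepsilon)$ disjointly supported translates $g_j$ of $g(\varepsilon^{-1}\circ x)$ in $B$. Thus $\ln N\sim2\ell/3$. The functions $f_j=f_0+g_j$ are densities.

Apart from a term of norm $o(1)$, the function $f_0$ has spectrum in $\{\phi\le2T\}$. This set carries a vanishing part of $|g_j|_\phi^2$, because $T\varepsilon\to0$. Hence $|f_j|_\phi^2\to L_0^2+L_1^2$ uniformly in $j$, and $f_j\in\Sigma_\phi$.

Let $P_j$ be the law of the sample under $f_j$. Since $g_j/f_0\to0$ uniformly, the mean of $\ln(dP_j/dP_0)$ under $P_j$ is

$$(1+o(1))\frac n2\int\frac{g_j^2}{f_0}\le(1-\eta+o(1))\ln N,$$

and its variance is $O(\ell)$. By Chebyshev's inequality, for any events $A_j$,

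$$P_j(A_j)\le o(1)+N^{1-\eta/2}P_0(A_j). \tag{5.8}$$

Put $a=\|g_j\|_p=\varepsilon^{1/p}\|g\|_p$ and $A_j=\{\|f_n-f_j\|_p<(1-\eta)a\}$. On $A_j$ we have $\|f_n-f_0\|_p\le2a$, while the norm of $f_n-f_0$ on the support of $g_j$ exceeds $\eta a$. So at most $(2/\eta)^p$ of the events $A_j$ occur together.

Averaging (5.8) over $j$ gives $N^{-1}\sum_jP_j(A_j)\to0$, uniformly over estimators. Thus

$$\Delta_n(p,r)\ge(1-o(1))\big((1-\eta)^{p+2}\,\varepsilon\,\kappa_1K_pL_0L_1^{p-2}\big)^{r/p}.$$

Let $\eta\to0$ and use (5.1). □

## 6. Remarks and problems

1. The least favourable densities in Theorem 4 spend the fraction $1/(p-1)$ of $L^2$ on a plateau of height of order $\sqrt{\ln n}$ and volume of order $n^{-1/3}$. The plateau is easy to estimate and serves only to raise the noise. The rest goes into one bump of bounded height, hidden in one of $n^{2/3+o(1)}$ positions on the plateau.

2. The lower bound in Theorem 4 also holds at $p=4$. There we have an upper bound of the same order, but have not matched the constant. We also do not have the constant for critical classes with $s_i\ne2$, or a closed form for $\mathcal P$ in Theorem 3.

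3. For Nikolskii classes at $p=p_\pm$, our bounds for $\Delta_n(p,r)^{1/r}$ differ by the factor $(\ln n)^{1/p}$. Sobolev classes avoid this gap because one integrable function controls all levels in (2.15).

4. The estimator of Theorem 1 depends on the parameters of the class and on $r$. Whether Table 1 can be attained for $\rho\le0$ without knowing these parameters is not settled here.
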